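# One Forecast Fits All: The Optimal Use of Noisy Predictions in Online Optimization with Switching Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online convex optimization with switching costs when predictions are noisy. Committed Horizon Control (CHC) has a competitive difference that is bounded by the second moments of the noise, but this does not say what the best algorithm achieves. We determine the minimax competitive difference, up to an absolute constant, for *every* prediction process, without assuming independence, stationarity or light tails. It is governed by how often a forecaster must revise in order to stay accurate. We then prove a separation principle. Every prediction process has a single stream of point forecasts with which receding horizon control, resetting its horizon once per window, is minimax optimal up to an absolute constant for all switching costs and all windows at once. For filtered i.i.d. noise we give an explicit formula, and an optimal algorithm that knows neither the filter nor the noise distribution. Variance and correlation do not determine the answer, and every CHC policy can be suboptimal by a factor $\Omega(\sqrt w)$, where $w$ is the prediction window.

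## 1. INTRODUCTION

In online convex optimization (OCO) with switching costs, a controller picks an action $x_t$ in each round. It pays a convex cost that depends on an uncertain parameter $y_t$, and it pays $\beta\|x_t-x_{t-1}\|$ for moving. Capacity provisioning and geographical load balancing are standard examples [14]. Since moving is expensive, a good action depends on future parameters. The controller knows these only through predictions that change as time passes.

**Commitment.** Chen, Comden, Liu, Gandhi and Wierman [5] asked how such predictions should be used. Receding Horizon Control (RHC) replans in every round. Averaging Fixed Horizon Control (AFHC) averages plans that are each followed for a whole window of $w$ rounds. Their Committed Horizon Control (CHC) interpolates between the two by following each plan for $v$ rounds. For prediction errors that are filtered white noise, they bounded the expected excess cost over the offline optimum by

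$$\frac{2T\beta D}{v}+\frac{2GT}{v}\sum_{k=0}^{v-1}\|f_k\|^\alpha . \tag{1}$$

Here $D$ is the diameter of the action space, $(G,\alpha)$ measures the sensitivity of the cost to $y_t$, and $\|f_k\|$ is the root mean square error of a $(k+1)$-step prediction.

Minimizing (1) over $v$ compares upper bounds within one family of algorithms. It leaves open how much noisy predictions must cost, whether another algorithm does better, and whether variance and correlation are the features of the noise that matter.

**Contributions of this paper.** We answer these questions for an arbitrary stochastic prediction process. Throughout, "optimal" means within an absolute constant of the minimax value for the given process, with the worst case taken over cost functions, action spaces and norms.

- We show that the minimax competitive difference has order $\Gamma+\beta D(\lceil T/w\rceil-1)$. Here $\Gamma$ is the least expected loss of a forecaster that pays for its final errors and pays $\beta D$ per revision (Theorem 2).
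- We give a simple optimal algorithm. It samples one scenario, follows it until its accumulated error exceeds $\beta D$, and then samples again (Theorem 3(a)).
- We construct one stream of point forecasts that is optimal for every $\beta$, $D$, $G$ and $w$ simultaneously (Theorem 3(b)). A forecast provider can therefore serve all of its users without knowing their optimization problems.
- For the noise model of [5] with i.i.d. innovations, we evaluate the minimax value explicitly. After one warm-up window, it is attained by replaying past prediction errors (Theorem 5).
- We prove a high-probability guarantee, and we bound the loss from sampling with the wrong model (Theorem 8 and Corollary 9).

## 2. PROBLEM FORMULATION

### 2.1 OCO with switching costs

Fix a horizon $T$, constants $G>0$ and $\alpha\in(0,1]$, and the metric
$$d(y,y')=G\|y-y'\|_2^\alpha\qquad\text{on }\mathbb R^m .$$
An *instance* consists of a norm on some $\mathbb R^n$, a compact convex set $F$ of diameter $D$, a start $x_0\in F$, a weight $\beta>0$, and continuous costs $h_t:F\times\mathbb R^m\to\mathbb R_+$. Each $h_t$ is convex in $x$ and satisfies
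$$|h_t(x,y)-h_t(x,y')|\le d(y,y'). \tag{2}$$
A trajectory costs $\sum_{t=1}^T\big(h_t(x_t,y_t)+\beta\|x_t-x_{t-1}\|\big)$. We write $\mathcal I_B$ for the class of instances with $\beta D\le B$.

In [5] the cost is $h(x,\hat y_t+y_t)$, where $\hat y$ is adversarial and $y$ is noise. We absorb $\hat y_t$ into $h_t$. Appendix B.2 shows that this does not change the minimax value. We do not require convexity in $y$, which is assumed in [5] but is not used in the proof of (1).

### 2.2 Modeling prediction noise

A *prediction process* is a sequence of signals $\omega_0,\dots,\omega_T$ in Polish spaces, with an arbitrary joint law $P$. Let $\mathcal F_t=\sigma(\omega_0,\dots,\omega_t)$. We assume only that $y_t$ is $\mathcal F_t$-measurable and that $\mathbb E\|y_t\|_2^\alpha<\infty$. The signals may contain point predictions, ensembles or any other side information.

The model of [4, 5] is the special case in which $\omega_t=e(t)$ is white noise and
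$$y_t-y_{t|\tau}=\sum_{s=\tau+1}^t f(t-s)e(s),\qquad y_{t|0}=0,\quad f(0)=I. \tag{3}$$
Here $y_{t|\tau}$ is the prediction of $y_t$ made at time $\tau$.

### 2.3 The competitive difference

An online algorithm with window $w$ chooses $x_t$ using $\omega_0,\dots,\omega_{t-1}$, the functions $h_1,\dots,h_{t+w-1}$, and private randomness. If $y_t$ is $\mathcal F_{t-1}$-measurable, this is the variant in which the current cost is seen before acting.

The *competitive difference* of an algorithm is its worst expected excess cost over the offline optimum $OPT$. Our object of study is the minimax value
$$\rho^*=\inf_{ALG}\ \sup_{\mathcal I_B}\ \mathbb E\,[\mathrm{cost}(ALG)-\mathrm{cost}(OPT)] .$$
The process is fixed in this definition. The infimum includes algorithms that know $P$ and have unlimited computing power.

We split the rounds into consecutive *epochs* of length $w$, the last possibly shorter. There are $W=\lceil T/w\rceil-1$ boundaries between epochs. All minimizers below are chosen measurably.

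## 3. ALGORITHM DESIGN

### 3.1 Earlier approaches

AFHC was introduced in [14] and analyzed under (3) in [4]. To our knowledge, (1) is the best published guarantee for general convex costs in this model. For smooth, strongly convex costs with quadratic switching costs, lower bounds are known with exact predictions [13] and with inexact ones [12]. The latter paper lists general lower bounds and the merely convex case as open. Perturbation analyses of predictive control [15] need the influence of distant parameters to decay, which fails for $\mathcal I_B$.

Several of our ingredients have precedents. Replanning when an error threshold is crossed is the idea of event-triggered control [10], and [6] gives regret upper bounds for such rules under decay assumptions. Comparing a decision rule with an independent copy of the truth goes back to Cover and Hart [7]. Related guarantees are known for paging against a distribution [16], Thompson sampling [18] and posterior matching [11]. Our choice of scales in Algorithm 3 follows the approach of Goel and Post to simultaneous network design [8]. Bounds on the value of information by a causal transport cost appear in [1]. Predictors that serve many decision problems are studied for one-shot losses in [9] and for plan evaluation in [17].

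### 3.2 Receding horizon control pays for revisions

A *forecaster* $z$ announces a sequence $z^t=(z^t_t,\dots,z^t_T)$ in round $t$, using $\omega_0,\dots,\omega_{t-1}$ and private randomness. The size of its revision in round $t\ge2$ is
$$r_t(z)=\sum_{s\ge t}d(z^t_s,z^{t-1}_s).$$
We measure a forecaster by three quantities:
$$\mathrm{Err}(z)=\sum_t d(z^t_t,y_t),\qquad N(z)=\#\{t:r_t(z)>0\},\qquad \mathrm{Rev}_B(z)=\sum_t\min\{B,r_t(z)\}.$$
Note that $\mathrm{Err}$ counts only the last forecast of each $y_t$, and that $\mathrm{Rev}_B(z)\le BN(z)$.

**Algorithm 1 ($RHC(z)$).** *In round $t$, compute a cheapest trajectory from $x_{t-1}$ to the end of the current epoch, treating $z^t$ as the truth. Play its first action.*

For $w\ge T$ this is ordinary RHC. For $w<T$ it matters that the plan stops at the end of the epoch, since a sliding horizon can lose $B$ per round even without noise (Appendix A).

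**Theorem 1.** *For every forecaster, every instance in $\mathcal I_B$ and every sample path,*
$$\mathrm{cost}(RHC(z))-\mathrm{cost}(OPT)\le 2\,\mathrm{Err}(z)+2\,\mathrm{Rev}_B(z)+BW. \tag{4}$$
*Conversely, suppose that $w\ge T$ and that $y$ and $z$ take finitely many values. Then on some instance in $\mathcal I_B$ the left side is always at least $\mathrm{Err}(z)+\frac14\mathrm{Rev}_B(z)$.*

The conditional mean is usually revised in every round, so it can be a poor input to RHC. This suggests placing commitment in the forecaster.

### 3.3 Forecasters that commit

Let $p_t$ be an $\mathcal F_{t-1}$-measurable one-step prediction of $y_t$, and put
$$E_1=\sum_t d(p_t,y_t),\qquad \mathrm{Err}_p(z)=\sum_t d(z^t_t,p_t).$$
Unless stated otherwise, $p_t$ is a conditional median, meaning a minimizer of $\mathbb E[d(\cdot,y_t)\mid\mathcal F_{t-1}]$.

**Algorithm 2 (Sampled Commitment, $SC(b)$, for $b\in[0,\infty]$).** *Round 1 starts a phase. When a phase starts in round $\sigma$, draw $\xi=(\xi_s)_{s\ge\sigma}$ from the conditional law of $(p_s)_{s\ge\sigma}$ given $\mathcal F_{\sigma-1}$. Announce $\xi$ throughout the phase. The next phase starts in the first round $t$ with $\sum_{s=\sigma}^t d(\xi_s,p_s)>b$.*

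We have $\xi_\sigma=p_\sigma$, and the test in round $t$ can be made before acting. The algorithm simulates one future per phase. The controller needs to solve one deterministic convex program per phase or epoch.

To serve all values of $B$ at once, we use small thresholds for the near future and large thresholds for the distant future. For $0<b<\infty$ let
$$\gamma(b)=\inf_z\mathbb E[\mathrm{Err}_p(z)+bN(z)],\qquad \nu(b)=\gamma(b)/b .$$
The function $\gamma$ is concave, nondecreasing, bounded, and at most $bT$. Hence $\nu$ is nonincreasing, and both functions extend continuously to $[0,\infty]$, with $\gamma(0)=\nu(\infty)=0$.

Suppose that $\gamma\not\equiv0$, and set $b_1=0$. Let $b_{i+1}$ be the least $b$ such that
$$\gamma(b)\ge2\gamma(b_i)\quad\text{and}\quad\nu(b)\le\nu(b_i)/2,$$
or $\infty$ if there is none. Since $\gamma$ is bounded, this reaches $b_J=\infty$ for some finite $J$. Write $\gamma_i=\gamma(b_i)$ and $\nu_i=\nu(b_i)$, and let $\lambda_i=\gamma_{i+1}/\nu_i$ for $i<J$.

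**Algorithm 3 (Layered Commitment, $LC$).** *Run $z^i=SC(b_i)$ for each $i$, and set $u^J=z^J$. In round $t$, for $i=J-1,\dots,1$, let*
$$u^{i,t}_s=z^{i,t}_s\quad(s\le\ell_i),\qquad u^{i,t}_s=u^{i+1,t}_s\quad(s>\ell_i).$$
*The cut point $\ell_i$ is first refreshed if $t=1$, if $t=\ell_i+1$, or if $z^i$ or $u^{i+1}$ is revised in round $t$. A refresh sets $\ell_i$ to the largest $\ell\in[t,T]$ with*
$$\sum_{t<s\le\ell}d(z^{i,t}_s,u^{i+1,t}_s)\le\lambda_i .$$
*Announce $u^1$. If $\gamma\equiv0$, announce $SC(0)$ instead.*

Changing $G$ rescales all distances, thresholds and budgets by the same factor. Thus $LC$ depends only on the process and on $\alpha$.

## 4. AVERAGE-CASE ANALYSIS

Our results are expressed through the *revision cost* of the process,
$$\Gamma_B=\inf_z\ \mathbb E\,[\mathrm{Err}(z)+B\,N(z)].$$
This quantity involves no action space and no cost function. Proofs are in Appendix B.

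**Theorem 2.** *For every prediction process, every $B>0$ and every $w$,*
$$\max\{\Gamma_B,\ BW/8\}\ \le\ \rho^*\ \le\ 2\Gamma_B+BW .$$
*The lower bound holds already for the one-norm and costs that are affine in $x$.*

The definition of $\Gamma_B$ is itself a stochastic control problem. Our main result shows that sampling solves it up to a constant, and that one solution serves every $B$.

**Theorem 3.** *For every prediction process:*

*(a) $RHC(SC(B))$ has competitive difference at most $18\Gamma_B+BW\le26\rho^*$.*

*(b) The single forecaster $LC$ satisfies $\mathbb E[\mathrm{Err}(LC)+\mathrm{Rev}_B(LC)]\le361\,\Gamma_B$ for all $B>0$. Consequently $RHC(LC)$ has competitive difference at most $730\rho^*$, simultaneously for all $B$, $G$ and $w$.*

Part (a) rests on a symmetry. At the start of a phase, the sample and the true future are exchangeable. When they drift apart, any competing forecast must be far from one of them. By symmetry it is equally likely to be far from either, so the competitor pays for a constant fraction of our phases.

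**Dimension.** The instance behind Theorem 2 has very large dimension. A dimension nearly linear in the window is enough. Let $\rho^*_n$ be the minimax value over instances of dimension at most $n$.

**Proposition 4.** *Suppose that $T>w$ and $\|y_t\|_2\le R$ for all $t$. For each $\varepsilon\in(0,R]$ there is $n=O(wm^2\log(4R/\varepsilon))$ such that $\rho^*\le688\,\rho_n^*+2TG\varepsilon^\alpha$.*

**Filtered i.i.d. noise.** Consider (3) with i.i.d. innovations, and let $e'$ be an independent copy of $e$. Define
$$\Delta_k=\sum_{s=1}^k f(k-s)\big(e(s)-e'(s)\big),\qquad \mu=G\,\mathbb E\|\Delta_1\|_2^\alpha,$$
$$\kappa=\max_{1\le v\le w}\frac1v\,\mathbb E\min\Big\{B,\ G\sum_{k=1}^v\|\Delta_k\|_2^\alpha\Big\},\qquad \Lambda=\frac Bw+\mu+\kappa .$$

In this model the past can replace the simulator, as in a block bootstrap. We add to each prediction the error made by the corresponding prediction one window earlier:
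$$\tilde y_{s|\tau}=y_{s|\tau}+\big(y_{s-w}-y_{s-w|\tau-w}\big),\qquad w\le\tau<s\le\tau+w .$$

**Algorithm 4 (Replay).** *In the first epoch, announce the raw predictions. Start a phase at the beginning of each later epoch. In a phase that started in round $\sigma$, announce $\tilde y_{s|\sigma-1}$ for the rounds $s$ of the current epoch, and $0$ for later rounds. Start a new phase in the first round $t$ with $\sum_{s=\sigma}^t d(\tilde y_{s|\sigma-1},\tilde y_{s|s-1})>B$.*

**Theorem 5.** *Under (3) with i.i.d. innovations and $T>w$,*
$$T\Lambda/22\le\rho^*\le84\,T\Lambda .$$
*Moreover, $RHC(\mathrm{Replay})$ has competitive difference at most $84\,T\Lambda+2w\big(B+G\,\mathbb E\|e(1)\|_2^\alpha\big)$.*

Replay uses neither $f$ nor the law of $e$. The next two corollaries compare Theorem 5 with (1).

**Corollary 6 (Gaussian noise).** *If the innovations are i.i.d. centered Gaussians and $T>w$, then $\rho^*$ is within an absolute constant factor of the minimum of (1) over $1\le v\le w$, with $\beta D=B$.*

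**Corollary 7 (Rare jumps).** *Let $m=\alpha=G=1$, $w\ge2$, $T\ge4w$, and $f(s)=1$ for $s\ge0$. Let the i.i.d. innovations equal $\pm B$ with probability $1/(2w)$ each, and $0$ otherwise. Then $\rho^*\le5BT/w$. Every CHC policy with window at most $w$ has competitive difference at least $BT/(4\sqrt w)$.*

Gaussian innovations with the same variance and the same filter have $\rho^*=\Theta(BT/w^{1/3})$, by Corollary 6. So second moments do not determine even the exponent of $w$.

## 5. CONCENTRATION BOUNDS

The concentration bound in [5] uses bounded, independent innovations. The symmetry of Algorithm 2 gives a tail bound with neither assumption. In this section $p_t$ may be any one-step prediction.

**Theorem 8.** *Let $c$ be any forecaster, and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all instances in $\mathcal I_B$,*
$$\mathrm{cost}(RHC(SC(B)))-\mathrm{cost}(OPT)\le12\big[\mathrm{Err}(c)+BN(c)\big]+14E_1+BW+12B\ln(1/\delta).$$

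The comparison with $c$ is made on the realized path. It therefore remains informative when the competitive difference is itself heavy-tailed. The same argument handles an incorrect model.

**Corollary 9.** *Suppose that $SC(B)$ draws its samples from a model $Q$, while the signals have law $P$. Then the competitive difference of $RHC(SC(B))$ is at most*
$$20\rho^*+14\,\mathbb E_PE_1+12B\cdot\mathrm{KL}(P\,\|\,Q),$$
*where $\rho^*$ is the minimax value for $P$.*

The divergence is between laws of the whole signal sequence. For example, if $Q$ is a uniform mixture of $M$ models and one of them is correct, then the last term is at most $12B\ln M$ for every $T$.

## 6. CONCLUDING REMARKS

In the worst case over costs, noisy predictions cost as much as the cheapest way of keeping a forecast accurate by revising it. Commitment is therefore the right principle for every prediction process. It should end when the committed scenario fails, and it can be carried out by a forecaster that knows nothing about the controller.

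Our upper bounds use convexity only to make planning tractable. Our lower bounds choose the norm and the dimension, so smaller values may be achievable in a fixed low dimension, for the Euclidean norm, or under strong convexity. Algorithm 3 also requires the function $\gamma$, although (8) below shows that simulating $SC(b)$ determines $\gamma(b)$ within a constant factor. We have not optimized the constants.

## APPENDIX

Several of our instances are *simplex instances*. In these, $F$ is the set of probability vectors on a finite metric space, the costs are linear in $x$, and the switching cost is the transportation distance. If all distances equal $B$, the switching cost is $\frac B2\|x-x'\|_1$. Gluing optimal couplings writes any trajectory as a mixture of vertex paths with the same average cost. Hence every optimal plan is a mixture of optimal vertex paths.

## A. INSTANCES FOR COROLLARY 7

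Consider CHC with commitment $v$ and window $w'$, where $v\le w'\le w$. A plan made at time $\tau$ covers rounds $\tau+1,\dots,\tau+w'$, and it starts where the plan made at time $\tau-v$ left off. The action in round $t$ averages the plans made at times $t-v,\dots,t-1$.

**Long commitment.** Take $F=[-BT,BT]$, $x_0=0$ and $h_t(x,y)=|x-y|$, and let $\beta\to0$. Then $\mathrm{cost}(OPT)\to0$, and each plan equals its forecast. For $t\ge v$,
$$y_t-x_t=\sum_{j=0}^{v-1}(1-j/v)\,e(t-j).$$
Restricting to the event that exactly one of these innovations is nonzero gives
$$\mathbb E|y_t-x_t|\ge\frac{vB}{2w}\Big(1-\frac1w\Big)^{w-1}\ge\frac{vB}{6w}.$$
There are at least $3T/4$ such rounds. So the competitive difference is at least $vBT/(8w)$.

**Short commitment.** This instance is modeled on Appendix A of [5]. Take vertices $o,0,1,\dots,T$ at mutual distance $B$, and start at $o$. In round $t$, vertex $o$ costs $2B$, and vertex $i$ costs
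$$2B\,\mathbf 1\{t>i+w'\}+\eta3^{-t}\,\mathbf 1\{i\ne t-1\},$$
where $\eta>0$ is small.

Plans made at times $\tau\le0$ move to vertex $0$ in round 1 and stay there. By induction, a plan made at a time $1\le\tau\le T-w'$ starts at a vertex $i<\tau$. This vertex becomes expensive inside the window, so the plan must move. Since $3^{-t}>\sum_{s>t}3^{-s}$, the unique optimum moves at once to vertex $\tau$ and stays there.

CHC therefore pays $B$ in round 1 and $B/v$ in each round $v<t\le T-w'$. The offline optimum pays at most $B+\eta$ by moving to vertex $T$. Letting $\eta\to0$, the competitive difference is at least $BT/(2v)$.

## B. PROOFS OF ANALYTIC RESULTS

### B.1 Proof of Theorem 1

**Upper bound.** Fix an epoch $[a,a']$. For a scenario $\xi=(\xi_a,\dots,\xi_{a'})$ and $a\le t\le a'+1$, let $J_t(\xi)$ be the least cost of the epoch under $\xi$ among trajectories that agree with the algorithm before round $t$. Put $R_t=J_t-J_a$, so that $R_a=0$. By (2),
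$$|R_t(\xi)-R_t(\xi')|\le2\sum_s d(\xi_s,\xi_s'). \tag{5}$$

If $a<t\le a'$ and $\xi,\xi'$ agree before round $t$, we also have
$$|R_t(\xi)-R_t(\xi')|\le2B. \tag{6}$$
To see this, let $C$ be the algorithm's cost in rounds $a,\dots,t-1$. Let $U(x)$ be the least cost of these rounds among trajectories ending at $x$. Both are the same under $\xi$ and $\xi'$. Let $V(x,\xi)$ be the least cost of rounds $t,\dots,a'$ starting from $x$. Then
$$R_t(\xi)=\max_x\big\{C-U(x)+V(x_{t-1},\xi)-V(x,\xi)\big\}.$$
Since $|V(x_{t-1},\xi)-V(x,\xi)|\le\beta\|x_{t-1}-x\|\le B$, inequality (6) follows.

Now let $\xi^t=(y_a,\dots,y_{t-1},z^t_t,\dots,z^t_{a'})$. The action in round $t$ is optimal for $\xi^t$, so $R_{t+1}(\xi^t)=R_t(\xi^t)$. Pass from $\xi^t$ to $\xi^{t+1}$ by changing coordinate $t$ first and the later coordinates afterwards. By (5) and (6),
$$R_{t+1}(\xi^{t+1})\le R_t(\xi^t)+2d(z^t_t,y_t)+2\min\{B,r_{t+1}(z)\},$$
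where the last term is absent for $t=a'$.

Summing over $t$ bounds $R_{a'+1}(y)$, which is the algorithm's cost in the epoch minus $J_a(y)$. Finally, $J_a(y)$ exceeds the cost of $OPT$ in the epoch by at most $B$, and it does not exceed it in the first epoch. Summing over epochs gives (4).

**Converse.** Let $Z\subset(\mathbb R^m)^T$ be a finite set that contains every possible $y$ and every possible $z^t$, padded with zeros. Use the simplex instance on $\{o\}\cup(\{1,\dots,T\}\times Z)$, started at $o$.

Fix $\frac14\le\theta_2<\dots<\theta_T\le\frac12$. The distance from $o$ to $(1,\zeta)$ is $B/2$. The distance from $(t-1,\zeta)$ to $(t,\zeta')$ is
$$\frac B2+\theta_t\min\Big\{B,\sum_{s\ge t}d(\zeta_s,\zeta'_s)\Big\}.$$
All other distinct pairs are at distance $B$. These numbers lie in $[B/2,B]$, so they define a metric. In round $t$, vertex $(t,\zeta)$ costs $d(\zeta_t,y_t)$, and every other vertex costs $2BT$. Optimal plans therefore use layer $t$ in round $t$, and $\mathrm{cost}(OPT)\le BT/2$.

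We claim that in round $t$ the algorithm uses only vertices $(t,\zeta)$ with $\zeta_s=z^t_s$ for all $s\ge t$. For $t=1$, only these begin a path of planned cost $BT/2$.

For $t\ge2$, consider a planned path $\zeta^{t-1},\dots,\zeta^T$, where $\zeta^{t-1}$ agrees with $z^{t-1}$. Put $\varrho_s=\sum_{k\ge s}d(\zeta^s_k,\zeta^{s-1}_k)$. Beyond $B/2$ per round, the path costs
$$\sum_{s\ge t}\big[\theta_s\min\{B,\varrho_s\}+d(\zeta^s_s,z^t_s)\big]\ \ge\ \theta_t\min\{B,r_t(z)\},$$
by the triangle inequality. Moving at once to $z^t$ gives equality. Since $\theta_t<\theta_s<1$ for $s>t$, equality forces $\varrho_s=0$ for $s>t$ and $\zeta^s_s=z^t_s$ for $s\ge t$. This proves the claim.

The algorithm therefore pays $BT/2+\mathrm{Err}(z)+\sum_t\theta_t\min\{B,r_t(z)\}$. ∎

### B.2 Proof of Theorem 2

The upper bound follows from (4) and $\mathrm{Rev}_B\le BN$.

**The bound $\rho^*\ge\Gamma_B$.** Fix $\varepsilon>0$. By dominated convergence, there is a finite set $Z\subset(\mathbb R^m)^T$ with $\mathbb E\min_{\zeta\in Z}\sum_td(\zeta_t,y_t)\le\varepsilon$. Take the simplex instance on $Z\cup\{o\}$ with all distances equal to $B$, started at $o$, with costs
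$$h_t(x,y)=\sum_{\zeta\in Z}x_\zeta\,d(\zeta_t,y)+x_o\big(d(0,y)+B\,\mathbf 1\{t=1\}\big).$$
In round 1, the switching cost $B(1-x_o)$ and the surcharge $Bx_o$ add up to $B$ for every action. In particular, $\mathbb E\,\mathrm{cost}(OPT)\le B+\varepsilon$.

Given an online algorithm, round its actions by maximal coupling, as in [3]. This produces online a random vertex $V_t$ with law $x_t$, which differs from $V_{t-1}$ with probability $\frac12\|x_t-x_{t-1}\|_1$. Both statements hold conditionally on all signals and on the algorithm's randomness.

Let $c$ be the forecaster that announces the sequence $V_t$, reading $o$ as the zero sequence. Then
$$\Gamma_B\le\mathbb E[\mathrm{Err}(c)+BN(c)]\le\mathbb E\,\mathrm{cost}(ALG)-B\le\mathbb E[\mathrm{cost}(ALG)-\mathrm{cost}(OPT)]+\varepsilon .$$

**The bound $\rho^*\ge BW/8$.** Let $F=[-1,1]$, $x_0=0$ and $\beta=B/2$. Draw independent uniform signs $s_0,\dots,s_W$. The cost in round $1+iw$ is $\beta(1-s_ix)$, and all other costs are zero.

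Let $a_i$ be the action in round $1+iw$, with $a_{-1}=0$. Since $|a_i-a_{i-1}|\ge s_i(a_i-a_{i-1})$,
$$\mathrm{cost}\ge\beta\Big(W+1-\sum_{i=0}^W s_ia_{i-1}\Big). \tag{7}$$
For an online algorithm, $a_{i-1}$ is independent of $s_i$. Its expected cost is therefore at least $\beta(W+1)$.

Offline, set $a_i=s_i$ if $i<W$ and $s_i=s_{i+1}$, and otherwise do not move. This gives equality in (7). The numbers $\pi_i=\mathbb E[s_{i+1}a_i]$ satisfy $\pi_{-1}=0$ and $\pi_i=(1-\pi_{i-1})/2$. Hence $\pi_i\in[\frac14,\frac12]$ for $0\le i<W$. The expected gap is at least $\beta W/4=BW/8$, so the same holds for some fixed sign sequence. ∎

**Time-invariant costs.** Each of the two constructions uses finitely many functions $g_1,\dots,g_k$, and these can be encoded in $\hat y$ as in [5]. Let $\Pi$ be the projection onto the ball of radius $R$, and let $H$ bound all $g_i(x,\Pi y)$. Choose points $c_i$ at mutual distance at least $4L$. With $\chi(u)=\min\{1,(2-u)_+\}$, put
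$$h(x,y)=(1-\varepsilon)\max_i\ \chi(\|y-c_i\|_2/L)\ g_i(x,\Pi(y-c_i)).$$
This function is convex in $x$. Its Hölder constant is at most $(1-\varepsilon)(G+HL^{-\alpha})$, which is below $G$ for large $L$. Taking $R$ large, then $\varepsilon$ small, then $L$ large makes $\mathbb E\sup_x|h(x,c_i+y_t)-g_i(x,y_t)|$ arbitrarily small. So both lower bounds hold for costs of the form $h(x,\hat y_t+y_t)$, and the minimax value is unchanged up to the constants in Theorem 2.

### B.3 The exchange lemma

Run $SC(b)$ with $0<b<\infty$. Let phase $i$ start in round $\sigma_i$ with sample $\xi^i$. Put $\tau_i=\sigma_{i+1}$, or $\tau_i=T$ for the last phase. Define
$$X_i=\min\Big\{b,\sum_{\sigma_i<s\le\tau_i}d(\xi^i_s,p_s)\Big\},\qquad S=\sum_iX_i .$$
Every phase except the last has $X_i=b$. The error against $p$ during phase $i$ is at most $X_i$. Thus $bN(SC(b))\le S$ and $\mathrm{Err}_p(SC(b))\le S$.

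**Lemma 10.** *Let $p$ be any one-step prediction, let $c$ be any forecaster, and let $K=\mathrm{Err}_p(c)+bN(c)$. Then*
$$\mathbb ES\le2\,\mathbb EK\qquad\text{and}\qquad\mathbb E\exp\big((S/3-K)/b\big)\le1 .$$

*Proof.* The private randomness of $c$ is independent of everything else, so we may fix it. Define
$$A_i=\min\Big\{b,\sum_{\sigma_i<s\le\tau_i}d(c^{\sigma_i}_s,p_s)\Big\},\qquad A_i'=\min\Big\{b,\sum_{\sigma_i<s\le\tau_i}d(c^{\sigma_i}_s,\xi^i_s)\Big\}.$$
Set $X_i=A_i=A_i'=0$ for phases that do not occur. The triangle inequality gives $X_i\le A_i+A_i'$.

If $c$ is revised in $(\sigma_i,\tau_i]$, that revision contributes $b\ge A_i$ to $K$. Otherwise $c^{\sigma_i}_s=c^s_s$ on this interval, and the errors there contribute at least $A_i$. The intervals are disjoint, so $\sum_iA_i\le K$.

Let $\mathcal G_i$ be generated by $\sigma_i$, the signals $\omega_0,\dots,\omega_{\sigma_i-1}$, and the earlier samples. Whether $\sigma_i=t$ is determined by $\mathcal F_{t-1}$ and the randomness used for the earlier samples. Hence, given $\mathcal G_i$, the sequences $\xi^i$ and $(p_s)_{s\ge\sigma_i}$ are independent with the same law, and $c^{\sigma_i}$ is fixed. Exchanging the two sequences preserves $\tau_i$ and $X_i$, and it exchanges $A_i$ with $A_i'$. Therefore $\mathbb EX_i\le2\,\mathbb EA_i$, which proves the first claim.

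For the second claim, write $x=X_i/b$, $a=A_i/b$ and $a'=A_i'/b$. Then $e^{-a}+e^{-a'}\le1+e^{-a-a'}\le1+e^{-x}$. By the same exchange,
$$\mathbb E\big[e^{x/3-a}\mid\mathcal G_i\big]\le\mathbb E\Big[\tfrac12\big(e^{x/3}+e^{-2x/3}\big)\,\Big|\,\mathcal G_i\Big]\le1 .$$
The last step holds because the integrand is convex in $x\in[0,1]$ and is at most 1 at both endpoints.

Since $p_{\sigma_i}$ is known before round $\sigma_i$, the variables $X_j,A_j$ with $j<i$ are $\mathcal G_i$-measurable. Conditioning successively over the at most $T$ phases gives $\mathbb E\exp\big(\sum_i(X_i/3-A_i)/b\big)\le1$. Now use $\sum_iA_i\le K$. ∎

Taking the infimum over $c$, we obtain
$$\tfrac12\gamma(b)\le\mathbb ES\le2\gamma(b). \tag{8}$$
For $b=B$, inequality (4) gives, on every instance and every sample path,
$$\mathrm{cost}(RHC(SC(B)))-\mathrm{cost}(OPT)\le2E_1+4S+BW. \tag{9}$$

### B.4 Proof of Theorem 3

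Since $p_t$ is a conditional median, $\mathbb EE_1\le\mathbb E\,\mathrm{Err}(z)$ for every forecaster $z$. Hence
$$\mathbb EE_1\le\Gamma_B,\qquad\gamma(B)\le\Gamma_B+\mathbb EE_1\le2\Gamma_B. \tag{10}$$
Part (a) follows from (8), (9), (10) and Theorem 2. We prove part (b) in four steps.

**Step 1: the individual layers.** For all $b\in[0,\infty]$,
$$\mathbb E\,\mathrm{Err}_p(SC(b))\le2\gamma(b),\qquad\mathbb EN(SC(b))\le2\nu(b). \tag{11}$$
For $0<b<\infty$ this follows from (8). For the endpoints, couple all thresholds by using one common sample for each possible starting round. Only finitely many sums are then ever compared with $b$. So, almost surely, $SC(b)$ coincides with $SC(0)$ for all small $b$ and with $SC(\infty)$ for all large $b$. Fatou's lemma gives (11).

If $\gamma\equiv0$, then $SC(0)$ has no revisions and has error $E_1$, and we are done. Assume now that $\gamma\not\equiv0$. The numbers $\nu_i$ at least halve at each step. The numbers $\gamma_i$ at least double, except possibly at the last step. Thus
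$$\sum_{i\ge k}\nu_i\le2\nu_k,\qquad\sum_{i\le k}\gamma_i\le3\gamma_k. \tag{12}$$

**Step 2: the number of refreshes.** In every round $t\le\ell_i$, so $u^{i,t}_t=z^{i,t}_t$. In particular, $LC$ announces $p_t$ for the current round, and $\mathrm{Err}(LC)=E_1$.

Put $g_i(t)=d(z^{i,t}_t,z^{i+1,t}_t)$ and $L_i=\sum_tg_i(t)$. By (11) and the triangle inequality, $\mathbb EL_i\le4\gamma_{i+1}$.

Let $M_i$ count the refreshes of layer $i$ after round 1, with $M_J=0$. The forecast $u^i$ is revised only at refreshes, so $N(u^i)\le M_i$.

Consider a refresh in round $t$ that is caused only by $t=\ell_i+1$, and let $t'$ be the previous refresh. Neither $z^i$ nor $u^{i+1}$ was revised in $(t',t]$. The maximality of $\ell_i$ therefore gives $\sum_{t'<s\le t}g_i(s)>\lambda_i$. These intervals are disjoint, so
$$M_i\le N(z^i)+M_{i+1}+L_i/\lambda_i .$$
Taking expectations gives $\mathbb EM_i\le6\nu_i+\mathbb EM_{i+1}$. By (12), $\mathbb EM_i\le12\nu_i$.

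**Step 3: the size of the revisions.** In every round $t$,
$$\sum_{s>t}d(u^{i,t}_s,u^{i+1,t}_s)\le\lambda_i .$$
Indeed, this holds at a refresh, and neither forecast changes before the next one. Using it in rounds $t-1$ and $t$ gives
$$r_t(u^i)\le r_t(u^{i+1})+g_i(t)+2\lambda_i\,\mathbf 1\{\text{layer }i\text{ is refreshed in round }t\}.$$
When there is no refresh, the left side is zero.

Fix any $k\le J$. Iterate this inequality over $i<k$, and truncate $r_t(u^k)$ at $B$. We get
$$\mathrm{Rev}_B(u^1)\le BM_k+\sum_{i<k}(L_i+2\lambda_iM_i).$$
Since $\lambda_i\nu_i=\gamma_{i+1}$, Step 2 and (12) give
$$\mathbb E\,\mathrm{Rev}_B(LC)\le12B\nu_k+28\sum_{i<k}\gamma_{i+1}\le12B\nu_k+84\gamma_k. \tag{13}$$

**Step 4: the choice of $k$.** Let $b_i\le B\le b_{i+1}$. By the minimality of $b_{i+1}$ and continuity, at least one of the following holds.

- $\gamma_{i+1}\le2\gamma_i$. Take $k=i+1$. Then $\gamma_k\le2\gamma(B)$ and $B\nu_k\le\gamma(B)$.
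- $\nu_{i+1}\ge\nu_i/2$. Take $k=i$. Then $\gamma_k\le\gamma(B)$ and $B\nu_k\le2\gamma(B)$.

In either case, (13) is at most $180\gamma(B)\le360\Gamma_B$. Adding $\mathbb EE_1\le\Gamma_B$ proves the first claim of (b). By (4) and Theorem 2, the competitive difference is at most $722\Gamma_B+BW\le730\rho^*$. ∎

### B.5 Proof of Proposition 4

By [2], there is a multiset $\Theta\subset\{\pm1\}^m$ of size $O(m^2)$ whose uniform distribution has unbiased, 4-wise independent coordinates. Define
$$\phi(y)=|\Theta|^{-1/2}\big(e^{\mathrm i\langle\theta,y\rangle}\big)_{\theta\in\Theta},$$
and put $u=\|y-y'\|_2$. The second moment of $\langle\theta,y-y'\rangle$ is $u^2$, and its fourth moment is at most $3u^4$. From $a^2-a^4/12\le2-2\cos a\le a^2$ we get
$$u^2-u^4/4\le\|\phi(y)-\phi(y')\|_2^2\le u^2 .$$
So $\|\phi(y)-\phi(y')\|_2$ is at most $\min\{2,u\}\le2u^\alpha$, and it is at least $2/5$ when $\frac12\le u\le1$.

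Let $\mathcal R$ be the set of numbers $2R\cdot2^{-j}\ge\varepsilon$ with integer $j\ge0$. An action has one block $x_{k,r}$ in the unit ball of $\mathbb C^\Theta$ for each residue $k$ modulo $w$ and each $r\in\mathcal R$. The norm is the largest Euclidean norm of a block. Take $\beta=B/2$, $x_0=0$, and
$$h_t(x,y)=\frac G2\max_{r\in\mathcal R}\ r^\alpha\,\big\|x_{t\bmod w,\,r}-\phi(y/r)\big\|_2 .$$
This instance lies in $\mathcal I_B$ and has the stated dimension. An offline trajectory can move once per epoch and pay nothing else. So $\mathrm{cost}(OPT)\le B(W+1)\le2BW$.

Let $\underline h_t(x,y)=\min\{h_t(x',y):x'\in F,\ \|x'-x\|\le\frac1{10}\}$. Take $y,y'$ in the ball of radius $R$ with $\|y-y'\|_2>\varepsilon$. Some $r\in\mathcal R$ satisfies $r/2<\|y-y'\|_2\le r$, and hence
$$\underline h_t(x,y)+\underline h_t(x,y')\ge\frac G2r^\alpha\Big(\frac25-\frac15\Big)\ge\frac{d(y,y')}{10}.$$
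Let $\psi_t(x)$ minimize $\underline h_t(x,\cdot)$ over the ball. For every $y$ in the ball, it follows that
$$d(\psi_t(x),y)\le20\,\underline h_t(x,y)+G\varepsilon^\alpha .$$

Given an online algorithm, define anchors by $a_1=x_1$. For $t\ge2$, let $a_t=a_{t-1}$ if $\|x_t-a_{t-1}\|\le\frac1{10}$, and let $a_t=x_t$ otherwise. The forecaster $c^t_s=\psi_s(a_t)$ satisfies
$$N(c)\le10\sum_t\|x_t-x_{t-1}\|,\qquad \mathrm{Err}(c)\le20\sum_th_t(x_t,y_t)+TG\varepsilon^\alpha .$$
Hence $\Gamma_B\le20\,\mathbb E\,\mathrm{cost}(ALG)+TG\varepsilon^\alpha$, and so $\Gamma_B\le20(\rho_n^*+2BW)+TG\varepsilon^\alpha$.

The one-dimensional instance in B.2 gives $BW\le8\rho^*_n$. Substituting both bounds into $\rho^*\le2\Gamma_B+BW$ finishes the proof. ∎

### B.6 Proof of Theorem 5

**Lower bound.** Consider a forecaster $z$ and a block of rounds $a+1,\dots,a+v$. The block contributes at least
$$\min\Big\{B,\sum_{k=1}^v d(z^{a+1}_{a+k},y_{a+k})\Big\}$$
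to $\mathrm{Err}(z)+BN(z)$.

Let $y'$ be a conditionally independent copy of $y$ given $\mathcal F_a$. The displayed quantity has the same expectation with $y'$ in place of $y$. Also, $(y_{a+k}-y'_{a+k})_k$ has the law of $(\Delta_k)_k$. By the triangle inequality, the expected contribution of the block is at least
$$\tfrac12\,\mathbb E\min\Big\{B,G\sum_{k\le v}\|\Delta_k\|_2^\alpha\Big\}.$$
There are at least $T/(2v)$ disjoint blocks, so $\Gamma_B\ge T\kappa/4$. The same argument for single rounds, without truncation, gives $\Gamma_B\ge T\mu/2$. Finally, $W\ge T/(2w)$. Theorem 2 now gives $T\Lambda\le(16+2+4)\rho^*$.

**Upper bound.** Fix an epoch after the first. For rounds $r$ in this epoch, the differences $\tilde e(r)=e(r)-e(r-w)$ are i.i.d. with the law of $e(1)-e'(1)$. Moreover,
$$y_s-\tilde y_{s|\tau}=\sum_{r=\tau+1}^sf(s-r)\tilde e(r).$$
So $\mathbb E\,d(\tilde y_{s|s-1},y_s)=\mu$. Whether a phase starts in round $\sigma$ depends only on the differences $\tilde e(r)$ of this epoch with $r<\sigma$.

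Put $v=\lfloor B/(4\Lambda)\rfloor\le w/4$. Call a phase starting in round $\sigma$ *short* if its threshold is exceeded within the epoch by round $\sigma+v$. If $v=0$, no phase is short. If $v\ge1$, condition on a phase starting in round $\sigma$. The triangle inequality through $y_s$ gives
$$\mathbb E\min\Big\{B,\sum_{\sigma<s\le\sigma+v}d(\tilde y_{s|\sigma-1},\tilde y_{s|s-1})\Big\}\le(v+1)\kappa+v\mu\le2v\Lambda\le B/2,$$
where the sum is restricted to the epoch. Each phase is therefore short with conditional probability at most $\frac12$.

A phase that is not short either lasts at least $v+1$ rounds or ends the epoch. There are at most $w/(v+1)+1\le5w\Lambda/B$ such phases. So the expected number of phases in the epoch is at most $10w\Lambda/B$.

Each phase causes at most one revision, and its total error against $\tilde y_{s|s-1}$ is at most $B$. The expected contribution of the epoch to (4) is therefore at most
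$$2w\mu+40w\Lambda+B\le42w\Lambda .$$
There are at most $2T/w$ epochs, and the first contributes at most $2w(B+G\,\mathbb E\|e(1)\|_2^\alpha)$. This proves the bound for Replay.

An algorithm that knows the process can simulate $e(1-w),\dots,e(0)$ and treat the first epoch like the others. Hence $\rho^*\le84T\Lambda$. ∎

### B.7 Proofs of Corollaries 6 and 7

**Corollary 6.** Put $A_v=G\sum_{k<v}\|f_k\|^\alpha$, so that (1) equals $2T(B+A_v)/v$. The forecaster that adopts the raw predictions once every $v$ rounds shows that $\Gamma_B\le2T(B+A_v)/v$. Since $BW\le BT/v$, Theorem 2 gives the upper bound.

For the lower bound, note that $\mathbb E\|\Delta_k\|_2^2=2\|f_{k-1}\|^2$ and $\mathbb E\|\Delta_k\|_2^4\le3(\mathbb E\|\Delta_k\|_2^2)^2$. By the Paley–Zygmund inequality, $\|\Delta_k\|_2\ge\|f_{k-1}\|$ with probability at least $1/12$.

So $G\sum_{k\le v}\|\Delta_k\|_2^\alpha$ dominates a variable with values in $[0,A_v]$ and mean at least $A_v/12$. Using the concavity of $\min\{B,\cdot\}$, we get
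$$\mu\ge A_1/12,\qquad\kappa\ge\min\{B,A_v\}/(12v)\quad\text{for }v\le w.$$

Let $v_0\le w$ be the least index with $A_{v_0}\ge B$.

- If there is none, then $(B+A_w)/w\le2B/w$.
- If $v_0=1$, then $B+A_1\le24\mu$.
- Otherwise, $v=v_0-1$ gives $(B+A_v)/v\le4B/v_0\le48\kappa$.

In all cases $\min_v(B+A_v)/v\le48\Lambda$, and Theorem 5 applies. ∎

**Corollary 7.** The forecaster $z^t_s=y_{t-1}$ has $\mathbb E\,\mathrm{Err}(z)=BT/w$ and $\mathbb EN(z)\le T/w$. So $\rho^*\le5BT/w$ by Theorem 2. By Appendix A, CHC with commitment $v$ has competitive difference at least
$$BT\max\Big\{\frac v{8w},\frac1{2v}\Big\}\ge\frac{BT}{4\sqrt w}.\qquad∎$$

### B.8 Proofs of Theorem 8 and Corollary 9

Apply Lemma 10 with $b=B$, and note that $K\le\mathrm{Err}(c)+BN(c)+E_1$. By Markov's inequality, $S\le3K+3B\ln(1/\delta)$ with probability at least $1-\delta$. This event does not depend on the instance. Substituting into (9) proves Theorem 8.

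For Corollary 9, Lemma 10 holds under $Q$ for every forecaster $c$, including one that is nearly optimal for $P$. We use the Donsker–Varadhan inequality,
$$\mathbb E_PY\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^Y,$$
with $Y=(S/3-K)/B$. The private randomness has the same law under both measures, so it adds nothing to the divergence. Taking the infimum over $c$ gives
$$\mathbb E_PS\le3\big(\Gamma_B+\mathbb E_PE_1+B\cdot\mathrm{KL}(P\|Q)\big).$$
If the divergence is finite, then $P\ll Q$, so (9) holds $P$-almost surely. Substituting, and using $12\Gamma_B+BW\le20\rho^*$, completes the proof. ∎
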